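# Transfer Learning with Fragmented Offline Data: Causal Bounds, Noise Stability and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline data often come from sources that record different features, so that no source contains all $n$ confounders. We ask how wide the tight causal bounds are when such sources are combined. Throughout, the sources share one logging policy with overlap and one known feature distribution.

For any such distribution and any collection of sources, the bounds are narrow for all reward functions exactly when the inverse propensity is close in $L^1$ to a sum of functions of the recorded feature sets. Now let the features be independent, and let the sources be all sets of $k$ features. The worst-case width then tends to zero with $k$, uniformly in $n$, if and only if the logging policies are uniformly noise stable. For softmax and $\epsilon$-greedy policies with additive scores, it is $O(\sqrt{\log k/k})$ for all $n$ and all rewards. If the policy and the mean reward are monotone in each feature, its exact order is $\min\{1,\sqrt n/k\}$, for large $n$ and $k\le n/3$. Thus about $\sqrt n$ features per source are necessary and sufficient.

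Finally, consider $N$ records of $k$ random features each, followed by $T$ online rounds. With two arms, uniform binary features and monotone rewards, the minimax regret is $T\min\{1,\sqrt n/(\min\{k,\log N\}+\log T)\}$ up to a factor $O(\log^2 n)$. This holds when the denominator is at most a small multiple of $n$.

## 1 Introduction

A bandit agent can learn faster if it starts from the logs of another agent. When the logs omit features that influenced both the action and the reward, causal effects are not identified, and only an interval can be transferred safely. Gong, You and Zhang (2023) develop this approach for one log with missing features, supplemented by the distribution of those features. They compute the tight interval by sampling compatible causal models and use it to prune exploration.

In many applications there are several logs, and each omits different features. Registries record different risk factors. A split questionnaire asks each respondent a different subset of questions (Raghunathan and Grizzle 1995). A platform may release only low-order tables of its data. Every such source is confounded by what it omits. Their combination still defines a tight interval, but the program behind it is nonconvex and exponentially large, and it does not reveal whether the interval will be useful. This leaves a basic question: *how many features must be recorded together?*

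One might expect the answer to be nearly all of them. It is often far fewer. For independent features, tables with $k$ features each determine a table containing a random fraction $1-t$ of **all** $n$ features, up to an error $e^{-tk/2}$ that does not depend on $n$. The learner can therefore adjust for almost every confounder, although no record contains more than $k$. What remains is the effect of a small random set of features, and this is measured by noise sensitivity.

**Our contributions.** All results assume a common logging policy with overlap and a known feature distribution. The orders below treat the overlap and the number of arms as constants.

1. For arbitrary feature distributions, sources and policy classes, with unrestricted rewards, we characterize the worst-case width by an $L^1$ approximation error (Theorem 3.1). The formula is exact when the policy is known.
2. We give closed-form bounds (Theorem 3.2). For independent features, we prove that noise stability of the policy is necessary and sufficient for the width to vanish as $k$ grows (Theorem 3.3). Policies with additive scores need a number of features per source that is independent of $n$ (Corollary 3.1).
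3. For independent features and monotone models, we prove a square-root law, with a matching lower bound for large $n$ and $k\le n/3$ (Theorem 3.4). The upper bounds extend to sparse causal networks that are monotone in their noise variables (Proposition 3.2).
4. For monotone models with two arms and uniform binary features, we determine the minimax estimation error and regret within a factor $O(\log^2n)$, in the ranges given in Theorems 4.1 and 4.2. There, recording more than $\log_2N$ features in each of $N$ records improves the minimax error by at most this factor.

**Related works.** Bounds from a partially observed adjustment set are studied by Cross and Manski (2002), Li and Pearl (2022) and Gong et al. (2023). A later version of the last paper allows general linear constraints, which can express our data. Zhang and Bareinboim (2017) and Tennenholtz et al. (2021) transfer confounded logs to bandits. For overlapping datasets, Lee and Bareinboim (2020) study exact identification, and Gresele et al. (2022), Zeitler and Silva (2022) and Zaffalon et al. (2023) compute bounds. We know of no earlier rate for the width in terms of the number of features recorded together. Lee and Weidner (2021) use polynomials in the propensity score to build bounds in a different problem.

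Our upper bounds use established tools from the analysis of Boolean functions (O'Donnell 2014). Noise stability is due to Benjamini et al. (1999). Its estimates for monotone and threshold functions are due to Bshouty and Tamon (1996), Peres (2004) and Blais et al. (2010). Feldman et al. (2017) use truncated noise operators for $L^1$ approximation. Ben-David and Dichterman (1998) learn low-degree coefficients from a few attributes per example, without confounding. The argument for Proposition 3.1 is the double robustness of linear regression (Robins et al. 2007). Our use of Markov's polynomial inequality follows Filmus et al. (2016).

Our lower bound starts from the random monotone functions of Talagrand (1996). These underlie lower bounds for learning and testing (Blum et al. 1998, Belovs and Blais 2016), and Dachman-Soled et al. (2015) study monotone functions that are *approximately* orthogonal to low degrees. Causal bounds require tables that agree *exactly*. We obtain this without a logarithmic loss by letting a linear code act on the features. Perturbing the policy and the reward together follows Robins et al. (2009).

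**Organization.** Section 2 introduces the model. Section 3 studies the causal bounds, and Section 4 treats finite samples and regret. All proofs are in Appendix A.

## 2 Preliminaries

We write $c,C,n_0$ for positive universal constants. All spaces are standard Borel, and norms are taken under the feature distribution.

### 2.1 Causal models and fragmented data

The features $X=(X_1,\dots,X_n)$ have law $\nu$. The action $A$ takes $K\ge2$ values, and the reward $Y$ lies in $[0,1]$. The causal diagram has edges $X\to A$, $X\to Y$ and $A\to Y$, and there are no other common causes. Put

$$\pi_a(x)=\mathbb P(A=a\mid X=x),\qquad \mu_a(x)=\mathbb E[Y\mid \mathrm{do}(A=a),X=x],\qquad \psi_a=\mathbb E\,\mu_a(X).$$

When one arm is under discussion, we drop the subscript and write $g=\pi\mu$.

A *design* is a nonempty family $\mathcal S$ of subsets of $[n]$. The source $S\in\mathcal S$ supplies a *table*, namely the law of $(A,Y,X_S)$. A design has *order* $k$ if every set of at most $k$ features lies in some source. The least informative design of order $k$ is $\mathcal S_k=\{S:|S|\le k\}$.

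**Assumption 2.1.** All sources observe the same causal model. The law $\nu$ is known, and $\pi_a(x)\ge\eta>0$ for all $a$ and $x$.

This assumption holds throughout, and it implies $\eta\le1/2$. For independent features, $\nu$ can be read from the tables of any design of order one.

**Definition 2.1 (Tight causal bounds).** Fix a class $\mathfrak M$ of models with feature law $\nu$. The tight bounds $[l(a),h(a)]$ are the infimum and supremum of $\psi_a$ over the models in $\mathfrak M$ that produce the given tables. The *width* $\mathsf W(\mathfrak M)$ is the supremum of $h(a)-l(a)$ over all tables that $\mathfrak M$ can produce. We write $\mathsf W_k$ for the width under $\mathcal S_k$.

An upper bound on $\mathsf W_k$ applies to every design of order $k$. Such a design need not be large. By a union bound, $2^k\ln(n^k/\alpha)$ sources that each record every feature independently with probability $1/2$ have order $k$ with probability at least $1-\alpha$.

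Let $\mathcal V$ be the closed span in $L^2(\nu)$ of the functions of $X_S$, $S\in\mathcal S$, and let $\Pi$ be the orthogonal projection onto it. Write $\mathcal V_k$ and $\Pi_k$ for the design $\mathcal S_k$. A table gives $\mathbb E[\pi\mid X_S]$ and $\mathbb E[g\mid X_S]$, so **the tables determine $\Pi\pi$ and $\Pi g$.**

### 2.2 Motivating examples and challenges

Our examples and explicit lower bounds use the *binary setting*: $K=2$, $\eta\le1/4$, and the features are independent uniform bits. Rewards in these constructions are Bernoulli, and the other arm has a constant mean.

**Challenge 1: Adjusting within each source fails.** Let $n$ be odd and let $\mathrm{Maj}(x)\in\{\pm1\}$ be the majority of the bits. Take $\pi=\frac12+\frac14\mathrm{Maj}$ and $\mu=\frac12+\frac12\mathrm{Maj}$, so that $\psi=1/2$. For fixed $k$, the estimate adjusted for any $k$ features tends to $3/4$ as $n\to\infty$. Averaging over sources does not remove this bias. Corollary 3.1 shows that the same tables locate $\psi$ within $O(\sqrt{\log k/k})$.

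**Challenge 2: Some restriction is needed.** Replace the majority by the parity of the bits. Every table with at most $n-1$ features then agrees with the model $\pi\equiv1/2$, $\mu\equiv3/4$. Without restrictions, $\mathsf W_{n-1}\ge1/4$.

### 2.3 Transfer learning tasks

In **Task 1**, the target is a multi-armed bandit agent with arm means $\psi_a$. In **Task 2**, it is a contextual agent that sees all features of independent contexts $X^{(1)},\dots,X^{(T)}\sim\nu$. Its regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{\tau=1}^T\Big(\max_a\mu_a(X^{(\tau)})-\mu_{A_\tau}(X^{(\tau)})\Big).$$

## 3 Tight Bounds on Causal Effects

### 3.1 Causal bounds for general sources

The causal effect equals $\mathbb E[g/\pi]$, while the tables reveal $\mathbb E[gp]$ for every $p\in\mathcal V$. This suggests the *balancing error*

$$\beta(\pi)=\inf_{p\in\mathcal V}\mathbb E\,|1-\pi p|\in[0,1].$$

**Theorem 3.1.** *Let $\nu$ and $\mathcal S$ be arbitrary. Let $\mathfrak M$ consist of all models whose policy lies in a class $\mathfrak P$, with unrestricted rewards. Put $\beta^*=\sup_{\pi\in\mathfrak P}\beta(\pi)$. Then*

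$$\beta^*\le\mathsf W(\mathfrak M)\le\frac{3\sqrt{\beta^*}}{\eta}.$$

*If $\mathfrak P$ contains a single policy $\pi$, then $\mathsf W(\mathfrak M)=\beta(\pi)$.*

Thus a policy class permits narrow bounds exactly when each of its members would permit them if it were known.

### 3.2 Closed-form bounds from a synthetic proxy

A *proxy* is a random element $\tilde X$ generated from $X$ by a known channel. It is a computational device and appears in no dataset. Let $X'$ be a conditionally independent copy of $X$ given $\tilde X$, and define

$$\mathrm{NS}(f)=\mathbb E|f(X)-f(X')|,\qquad \lambda=\sup\big\{\|\mathbb E[f(X)\mid\tilde X]\|_2: f\perp\mathcal V,\ \|f\|_2\le1\big\}.$$

The first quantity measures how much the proxy loses about $f$. The second measures how much it depends on functions that the tables cannot see. Given approximations $p$ and $q$ of $\Pi\pi$ and $\Pi g$, set

$$\hat\mu(\tilde X)=\mathrm{clip}_{[0,1]}\left(\frac{\mathbb E[q(X)\mid\tilde X]}{\max\{\eta,\mathbb E[p(X)\mid\tilde X]\}}\right),\qquad\hat\psi=\mathbb E\,\hat\mu(\tilde X).\tag{1}$$

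**Theorem 3.2.** *Let $\varepsilon=\|p-\Pi\pi\|_2+\|q-\Pi g\|_2$. For every $\nu$, design and proxy,*

$$|\hat\psi-\psi|\le\frac1\eta\Big(\tfrac12\min\{\mathrm{NS}(\pi),\mathrm{NS}(\mu)\}+\lambda+\varepsilon\Big),\qquad \mathbb E|\hat\mu(\tilde X)-\mu(X)|\le\frac1\eta\big(\mathrm{NS}(\mu)+\lambda+\varepsilon\big).$$

Exact tables allow $\varepsilon=0$. The first bound needs only one of $\pi$ and $\mu$ to be stable, and the learner need not know which.

### 3.3 Noise stability is necessary and sufficient

Suppose the features are independent. Let $R\subseteq[n]$ contain each index independently with probability $1-t$, and use the proxy $\tilde X=(R,X_R)$. Then $X'$ resamples each feature with probability $t$. We write $\mathrm{NS}_t$ for the resulting *noise sensitivity*. Every design of order $k$ satisfies

$$\lambda\le(1-t)^{(k+1)/2},\tag{2}$$

whatever the value of $n$.

**Theorem 3.3.** *Let $\mathfrak P$ be any family of pairs $(\nu,\pi)$ with a common overlap $\eta$, where each $\nu$ is a product law of any dimension. Let $\mathsf W_k(\mathfrak P)$ be the supremum over $\nu$ of the width when the policy is restricted to $\mathfrak P$ and the rewards are unrestricted. Put $\omega(t)=\sup_{\mathfrak P}\mathrm{NS}_t(\pi)$. For all $k\ge1$ and $t\in(0,1]$,*

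$$\frac\eta2\,\omega(t)^2-2k^2t\ \le\ \mathsf W_k(\mathfrak P)\ \le\ \frac1\eta\Big(\omega(t)+2(1-t)^{(k+1)/2}\Big).$$

*Consequently, $\mathsf W_k(\mathfrak P)\to0$ as $k\to\infty$ if and only if $\omega(t)\to0$ as $t\to0$.*

An *additive-score policy* is a mixture of rules $x\mapsto\arg\max_a\sum_i\phi_{a,i}(x_i)$, with ties broken by index. Examples are softmax and $\epsilon$-greedy policies with additive scores, and linear Thompson sampling with a fixed posterior.

**Corollary 3.1.** *For independent features, additive-score policies and unrestricted rewards,*

$$\mathsf W_k\le\frac{2K}{\eta}\sqrt{\frac{\ln(k+1)}{k+1}}.$$

*In the binary setting with $n\ge k+2$, we also have $\mathsf W_k\ge1/(5\sqrt{k+1})$.*

### 3.4 The square-root law

A function of real features is *monotone* if it is nondecreasing or nonincreasing in each feature. The directions may differ between features and need not be known. Monotonicity expresses qualitative knowledge, as in signed causal diagrams (VanderWeele and Robins 2010), and imposes no functional form.

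When both $\pi$ and $\mu$ are stable, a regression improves on (1). Let $\ell=\lfloor k/2\rfloor$, and let $\tilde\mu$ minimize $\mathbb E[\pi(\mu-p)^2]$ over $p\in\mathcal V_\ell$.

**Proposition 3.1.** *For independent features, the tables of order $k$ determine $\tilde\mu$. With $t=1/(\ell+1)$,*

$$|\mathbb E\tilde\mu-\psi|\le\eta^{-2}\sqrt{\mathrm{NS}_t(\pi)\,\mathrm{NS}_t(\mu)}.$$

**Theorem 3.4 (Square-root law).** *Let the features be independent and real, and put $\delta=\sqrt n/(k+1)$. Let $\mathfrak M_{\rm both}$ be the models in which $\pi$ and $\mu$ are monotone. Let $\mathfrak M_{\rm either}$ be those in which at least one of them is.*

*(a) $\mathsf W_k(\mathfrak M_{\rm both})\le4\delta/\eta^2$.*

*(b) If $\delta\le1$, then $\mathsf W_k(\mathfrak M_{\rm either})\le(2\delta/\eta)\ln(e/\delta)$.*

*(c) In the binary setting with $n\ge n_0$ and $1\le k\le n/3$,*

$$\mathsf W_k(\mathfrak M_{\rm either})\ge\mathsf W_k(\mathfrak M_{\rm both})\ge c\min\{1,\sqrt n/k\}.$$

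For fixed $\eta$, both widths in the binary setting therefore vanish if $k/\sqrt n\to\infty$. They stay bounded away from zero if $k=O(\sqrt n)$.

The proof of (c) builds a monotone function with many mutually incomparable cells, on which its values can be changed freely. A linear code permutes the features and hence the cells. For any $k$ features, some codeword fixes them all and reverses the sign of the perturbation. The perturbation is therefore invisible in every table, but its square changes the causal effect.

### 3.5 Dealing with dependent features

**Proposition 3.2.** *Let the design have order $k$.*

*(a) Suppose $X_i=F_i(X_{\mathrm{pa}(i)},Z_i)$ is a known acyclic structural model with in-degree at most $D<k$. Suppose the $Z_i$ are independent and affect $(A,Y)$ only through $X$. Then the tables determine all tables for $Z$ of order $k'=\lfloor k/(D+1)\rfloor$. The upper bounds of Sections 3.3 and 3.4 hold with $k'$ in place of $k$, when their conditions hold for $\pi$ and $\mu$ as functions of $Z$.*

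*(b) Suppose $X\sim\mathcal N(0,\Sigma)$ for an arbitrary $\Sigma$. Then (2) holds for the proxy $\sqrt{1-t}\,X+\sqrt t\,G$, where $G$ is an independent copy of $X$. The upper bound of Corollary 3.1 holds for policies with affine scores.*

For example, Theorem 3.4(b) applies through (a) if the $Z_i$ are real, each $F_i$ is nondecreasing in its arguments, and $\pi$ or $\mu$ is nondecreasing in $x$.

## 4 Transfer Learning via Causal Bounds

### 4.1 Task 1: transfer to a multi-armed bandit

Suppose the bounds of Section 3 give intervals of radius $\rho$ around the estimates. Every arm whose gap exceeds $4\rho$ is then eliminated before the first round. Conversely, under the conditions of Theorem 3.4(c), there are two monotone models with the same tables, different best arms, and gaps at least $c\min\{1,\sqrt n/k\}$ (Lemma A.2).

We now include estimation error. For the rest of this section, the features are independent and real, and each takes at most $b\ge2$ values. There are $N\ge2$ independent records. Record $j$ shows $(A_j,Y_j)$ and the features in an independent uniformly random set $S_j$ of size $k$. Put

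$$\kappa=\min\{k,\log_2N\}.$$

Let $\{e_\alpha\}$ be a product orthonormal basis of $L^2(\nu)$ whose factors include the constant function. Let $U_\alpha$ be the set of features on which $e_\alpha$ depends.

**Algorithm 1 (Synthetic adjustment).**

1. Set $\ell=\min\{k,\lfloor\ln N/(2\ln(n^2b))\rfloor\}$ and $t=2\ln(\ell+1)/(\ell+1)$.
2. For each arm $a$ and each $\alpha$ with $|U_\alpha|\le\ell$, compute
$$\hat p_{a,\alpha}=\frac1N\sum_{j=1}^N\frac{\mathbf 1\{A_j=a,\ U_\alpha\subseteq S_j\}}{\mathbb P(U_\alpha\subseteq S_j)}\,e_\alpha(X^{(j)}),$$
where $X^{(j)}$ is the feature vector of record $j$. Define $\hat q_{a,\alpha}$ in the same way, with an extra factor $Y_j$.
3. Apply (1) with $p=\sum_\alpha\hat p_{a,\alpha}e_\alpha$, $q=\sum_\alpha\hat q_{a,\alpha}e_\alpha$ and the proxy $(R,X_R)$. Conditioning on the proxy simply keeps the terms with $U_\alpha\subseteq R$.

**Theorem 4.1.** *(a) On $\mathfrak M_{\rm either}$, Algorithm 1 satisfies*

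$$\mathbb E|\hat\psi-\psi|\le\frac{C\sqrt n\,\ln^2(nb)}{\eta\,\kappa}.$$

*(b) In the binary setting with $n\ge n_0$ and $\kappa\le n/4000$, every estimator has $\mathbb E|\hat\psi-\psi|\ge c\min\{1,\sqrt n/\kappa\}$ on some model in $\mathfrak M_{\rm both}$.*

Part (b) allows $k=n$. In this range, masking all but $\lceil\log_2N\rceil$ features of each record costs at most a factor $O(\ln^2n)$ relative to complete records.

### 4.2 Task 2: transfer to a contextual bandit

If $\kappa\ge\log_2T$, the agent runs Algorithm 1 on the offline records. Otherwise it plays uniformly for $\lceil\sqrt T\rceil$ rounds and runs Algorithm 1 on these complete records. In each remaining round it draws $R$ and plays an arm maximizing $\hat\mu_a(R,X_R)$.

**Theorem 4.2.** *Let $T\ge2$ and $\kappa_T=\kappa+\log_2T$. Suppose every $\mu_a$ is monotone. The logging policy may be arbitrary, subject to overlap.*

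*(a) If $\kappa_T\le n$, this agent satisfies*

$$\mathrm{Reg}(T)\le\frac{CK}{\eta}\cdot\frac{T\sqrt n\,\ln^2(nb)}{\kappa_T}.$$

*(b) In the binary setting with $n\ge n_0$ and $\kappa_T\le n/4000$, every agent has $\mathrm{Reg}(T)\ge cT\min\{1,\sqrt n/\kappa_T\}$ on some such model.*

The order $k$ and the logarithm of the horizon enter as a sum. Up to the stated logarithmic factors, plentiful logs with $k$ features per record replace an online horizon that is exponential in $k$.

### 4.3 Summary of our results

| Quantity and restriction | Upper bound | Lower bound |
|---|---|---|
| Width, policy in $\mathfrak P$, any $\nu$ and design | $\sqrt{\beta^*}$ | $\beta^*$ |
| Width, additive-score policy | $\sqrt{\log k/k}$ | $1/\sqrt k$ |
| Width, $\pi$ or $\mu$ monotone | $\delta\log(e/\delta)$ | $\min\{1,\delta\}$ |
| Width, both monotone | $\delta$ | $\min\{1,\delta\}$ |
| Estimation error, $\pi$ or $\mu$ monotone | $\sqrt n\log^2(nb)/\kappa$ | $\min\{1,\sqrt n/\kappa\}$ |
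| Regret, monotone rewards | $T\sqrt n\log^2(nb)/\kappa_T$ | $T\min\{1,\sqrt n/\kappa_T\}$ |

Table 1: Orders for fixed $K$ and $\eta$. Below the first row, the features are independent and the lower bounds are for the binary setting. The ranges are those of the corresponding theorems.

## 5 Conclusions

Sources that are each heavily confounded can together nearly identify a causal effect. With a common policy, overlap and independent features, this happens for all rewards exactly when the policy is noise stable. Under monotonicity, the threshold is $\sqrt n$ features per source.

The logarithmic gaps in Table 1 remain open. Our results also do not cover sources with different logging policies, and the explicit rates for dependent features are limited to the two families in Proposition 3.2.

## References

- Belovs, A. and Blais, E. (2016). A polynomial lower bound for testing monotonicity. *STOC*.
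- Ben-David, S. and Dichterman, E. (1998). Learning with restricted focus of attention. *Journal of Computer and System Sciences*, 56.
- Benjamini, I., Kalai, G., and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publications Mathématiques de l'IHÉS*, 90.
- Blais, E., O'Donnell, R., and Wimmer, K. (2010). Polynomial regression under arbitrary product distributions. *Machine Learning*, 80.
- Blum, A., Burch, C., and Langford, J. (1998). On learning monotone Boolean functions. *FOCS*.
- Bshouty, N. and Tamon, C. (1996). On the Fourier spectrum of monotone functions. *Journal of the ACM*, 43.
- Cross, P. and Manski, C. (2002). Regressions, short and long. *Econometrica*, 70.
- Dachman-Soled, D., Feldman, V., Tan, L.-Y., Wan, A., and Wimmer, K. (2015). Approximate resilience, monotonicity, and the complexity of agnostic learning. *SODA*.
- Feldman, V., Kothari, P., and Vondrák, J. (2017). Tight bounds on $\ell_1$ approximation and learning of self-bounding functions. *ALT*.
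- Filmus, Y., Hatami, H., Keller, N., and Lifshitz, N. (2016). On the sum of the $L_1$ influences of bounded functions. *Israel Journal of Mathematics*, 214.
- Gong, X., You, W., and Zhang, J. (2023). Transfer learning with partially observable offline data via causal bounds. arXiv:2308.03572. Later version: Efficient transfer learning via causal bounds.
- Gresele, L., von Kügelgen, J., Kübler, J., Kirschbaum, E., Schölkopf, B., and Janzing, D. (2022). Causal inference through the structural causal marginal problem. *ICML*.
- Lee, S. and Bareinboim, E. (2020). Causal effect identifiability under partial-observability. *ICML*.
- Lee, S. and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.
- Li, A. and Pearl, J. (2022). Bounds on causal effects and application to high dimensional data. *AAAI*.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
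- Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.
- Raghunathan, T. and Grizzle, J. (1995). A split questionnaire survey design. *Journal of the American Statistical Association*, 90.
- Robins, J., Sued, M., Lei-Gomez, Q., and Rotnitzky, A. (2007). Comment: Performance of double-robust estimators when "inverse probability" weights are highly variable. *Statistical Science*, 22.
- Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.
- Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica*, 16.
- Tennenholtz, G., Shalit, U., Mannor, S., and Efroni, Y. (2021). Bandits with partially observable confounded data. *UAI*.
- VanderWeele, T. and Robins, J. (2010). Signed directed acyclic graphs for causal inference. *Journal of the Royal Statistical Society B*, 72.
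- Zaffalon, M., Antonucci, A., Cabañas, R., and Huber, D. (2023). Approximating counterfactual bounds while fusing observational, biased and randomised data sources. arXiv:2307.16577.
- Zeitler, J. and Silva, R. (2022). The causal marginal polytope for bounding treatment effects. arXiv:2202.13851.
- Zhang, J. and Bareinboim, E. (2017). Transfer learning in multi-armed bandits: a causal approach. *IJCAI*.

## A Proofs

### A.1 Proof of Theorem 3.1

If two models have the same tables, then $\pi-\pi'\perp\mathcal V$ and $g-g'\perp\mathcal V$.

*A single policy.* If $\pi=\pi'$, then for every $p\in\mathcal V$,

$$\psi-\psi'=\mathbb E[(\mu-\mu')(1-\pi p)]\le\mathbb E|1-\pi p|.$$

Conversely, $\beta(\pi)$ is the $L^1$ distance from $1$ to the subspace $\pi\mathcal V$. By the Hahn–Banach theorem, there is $\phi$ with $|\phi|\le1$, $\phi\pi\perp\mathcal V$ and $\mathbb E\phi=\beta(\pi)$. Give the arm Bernoulli rewards with means $(1+\phi)/2$ or $(1-\phi)/2$, and leave the other arms unchanged. The two models have the same tables, and their effects differ by $\beta(\pi)$. This proves the equality and the general lower bound.

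*A class of policies.* Fix $\beta>\beta^*$. Choose $p,p'\in\mathcal V$ with $\mathbb E|1-\pi p|\le\beta$ and $\mathbb E|1-\pi'p'|\le\beta$. We have

$$\psi-\psi'=\mathbb E\frac{g-g'}{\pi}-\mathbb E\frac{\mu'(\pi-\pi')}{\pi}.$$

The first term equals $\mathbb E[(g-g')(1-\pi p)/\pi]$, which is at most $\beta/\eta$ in absolute value. For the second, orthogonality gives

$$\mathbb E\frac{(\pi-\pi')^2}{\pi\pi'}=\mathbb E\left[(\pi-\pi')\left(\frac{1-\pi'p'}{\pi'}-\frac{1-\pi p}{\pi}\right)\right]\le\frac{2\beta}{\eta}.$$

By Cauchy–Schwarz,

$$\mathbb E\frac{|\pi-\pi'|}{\pi}\le\sqrt{2\beta/\eta}\,\sqrt{\mathbb E[\pi'/\pi]}\le\frac{\sqrt{2\beta}}{\eta}.$$

Let $\beta\downarrow\beta^*$ and use $\beta^*\le1$. ∎

### A.2 Proof of Theorem 3.2

Write $\bar f=\mathbb E[f(X)\mid\tilde X]$, and put $m=\bar g/\bar\pi\in[0,1]$.

Since $\mathcal V$ contains the constants, $\|f-\Pi f\|_2\le1/2$ for every $f$ with values in $[0,1]$. Hence

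$$\|\bar p-\bar\pi\|_1+\|\bar q-\bar g\|_1\le\lambda+\varepsilon.$$

Let $u=\max\{\eta,\bar p\}$. Since $\bar\pi\ge\eta$, we have $|u-\bar\pi|\le|\bar p-\bar\pi|$. Also

$$\frac{\bar q}{u}-m=\frac{\bar q-\bar g+m(\bar\pi-u)}{u}.$$

Clipping can only decrease the error, so $\mathbb E|\hat\mu-m|\le(\lambda+\varepsilon)/\eta$.

Next,

$$m-\bar\mu=\frac{\mathrm{Cov}(\pi,\mu\mid\tilde X)}{\bar\pi}=\frac{\mathbb E\big[(\pi(X)-\pi(X'))(\mu(X)-\mu(X'))\mid\tilde X\big]}{2\bar\pi}.$$

Both differences lie in $[-1,1]$, so

$$\mathbb E|m-\bar\mu|\le\frac{\min\{\mathrm{NS}(\pi),\mathrm{NS}(\mu)\}}{2\eta}.$$

The first claim follows because $\mathbb E\bar\mu=\psi$. For the second, add $\mathbb E|\bar\mu-\mu(X)|\le\mathrm{NS}(\mu)\le\mathrm{NS}(\mu)/(2\eta)$. ∎

### A.3 Proofs of Theorem 3.3 and Corollary 3.1

For a product law, each $f\in L^2$ has the orthogonal Hoeffding decomposition $f=\sum_Uf_U$, where $\mathbb E[f\mid X_S]=\sum_{U\subseteq S}f_U$ (O'Donnell 2014, Chapter 8). Thus $\Pi_kf=\sum_{|U|\le k}f_U$. Averaging over $R$ gives

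$$\|\mathbb E[f\mid\tilde X]\|_2^2=\sum_U(1-t)^{|U|}\|f_U\|_2^2,\qquad \mathbb E(f(X)-f(X'))^2=2\sum_U\big(1-(1-t)^{|U|}\big)\|f_U\|_2^2.\tag{3}$$

The first identity proves (2).

**Proof of Theorem 3.3.** The upper bound is twice the radius in Theorem 3.2.

For the lower bound, fix $(\nu,\pi)$ and take $p\in\mathcal V_k$ with $\beta:=\mathbb E|1-\pi p|\le1$. Put $f=1/\pi$. Then $\|f-p\|_1\le\beta/\eta$ and $\|p\|_1\le2/\eta$.

The operator $T_\rho f=\sum_U\rho^{|U|}f_U$ satisfies $T_{1-t}f(x)=\mathbb E[f(X')\mid X=x]$. It is therefore an $L^1$ contraction for $\rho\in[0,1]$. If $|\phi|\le1$, then $\rho\mapsto\mathbb E[\phi\,T_\rho p]$ is a polynomial of degree at most $k$, bounded by $\|p\|_1$ on $[0,1]$. By Markov's polynomial inequality, its derivative on $[0,1]$ is at most $2k^2\|p\|_1$ in absolute value. Taking the supremum over $\phi$ gives $\|p-T_{1-t}p\|_1\le2k^2t\|p\|_1$. Hence

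$$\|f-T_{1-t}f\|_1\le(2\beta+4k^2t)/\eta.$$

On the other hand, exchangeability of $(X,X')$ and $\mathbb E[f-T_{1-t}f]=0$ give

$$\mathrm{NS}_t(\pi)^2\le\mathbb E\frac{(\pi(X)-\pi(X'))^2}{\pi(X)\pi(X')}=2\,\mathbb E\big[(\tfrac12-\pi)(f-T_{1-t}f)\big]\le\|f-T_{1-t}f\|_1.$$

So $\beta(\pi)\ge\frac\eta2\mathrm{NS}_t(\pi)^2-2k^2t$, and Theorem 3.1 gives the lower bound.

For the equivalence, take $t=k^{-1/2}$ in the upper bound, and let $t\to0$ with $k$ fixed in the lower bound. ∎

The next lemma is known. We include its short proof.

**Lemma A.1.** *Let the features be independent. If $f$ is monotone with values in $[0,1]$, then $\mathrm{NS}_t(f)\le t\sqrt n$. If $\pi$ is the propensity of one arm under an additive-score policy, then $\mathrm{NS}_t(\pi)\le(K-1)\sqrt{2t}$.*

*Proof.* Let $I_i$ be the expected absolute change in $f$ when feature $i$ alone is resampled. Draw two independent values of each feature. Label them $-$ and $+$ in the direction in which $f$ increases. Let $F(\sigma)$ be the value of $f$ at the selection made by independent uniform signs $\sigma$. Then $I_i=2\mathbb E[\sigma_iF]$, so

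$$\sum_iI_i=2\,\mathbb E\Big[(F-\tfrac12)\sum_i\sigma_i\Big]\le\sqrt n.\tag{4}$$

Resampling the features one at a time gives $\mathrm{NS}_t(f)\le t\sum_iI_i$, which proves the first claim.

Now let $f$ indicate that $\sum_i\phi_i(x_i)$ exceeds a threshold, strictly or weakly. Put $m=\lfloor1/t\rfloor$ and assign the features independently and uniformly to $m$ blocks. Given the blocks, $f$ is monotone in the $m$ independent block sums. By (4), resampling a uniformly chosen block changes $f$ by at most $m^{-1/2}$ in expectation. Thus $\mathrm{NS}_{1/m}(f)\le m^{-1/2}$. For indicators, (3) shows that $\mathrm{NS}_t$ is nondecreasing in $t$. Hence $\mathrm{NS}_t(f)\le\sqrt{2t}$.

The indicator that a deterministic rule selects a given arm is a product of $K-1$ such functions. A union bound and convexity of $\mathrm{NS}_t$ finish the proof. ∎

**Proof of Corollary 3.1.** For the upper bound, use Lemma A.1 and Theorem 3.3 with $t=\ln(k+1)/(k+1)$.

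For the lower bound, let $m\in\{k+1,k+2\}$ be odd. Let $\mathrm{Maj}$ and $\mathrm{par}$ be the $\pm1$-valued majority and parity of the first $m$ bits. Take $\pi=\frac12+\frac14\mathrm{Maj}$, so that $1/\pi=\frac83-\frac43\mathrm{Maj}$. The functions $\phi=\pm\,\mathrm{par}/(4\pi)$ satisfy $|\phi|\le1$ and $\phi\pi\perp\mathcal V_k$. As in Section A.1,

$$\mathsf W_k\ge|\mathbb E\phi|=\tfrac13\,|\mathbb E[\mathrm{par}\cdot\mathrm{Maj}]|=\tfrac13\binom{m-1}{(m-1)/2}2^{-(m-1)}\ge\frac1{3\sqrt{2(k+1)}}.\qquad∎$$

### A.4 Proofs of Proposition 3.1 and Theorem 3.4(a,b)

The minimizer $\tilde\mu$ exists and is unique, because $\mathcal V_\ell$ is closed and $\eta\le\pi\le1$. Its normal equations are

$$\mathbb E[\pi\tilde\mu q]=\mathbb E[gq]\qquad\text{for all }q\in\mathcal V_\ell.$$

A product of two elements of $\mathcal V_\ell$ is a finite sum of integrable functions of at most $k$ features each. The tables therefore determine these equations.

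For any $q\in\mathcal V_\ell$, they give $\psi-\mathbb E\tilde\mu=\mathbb E[\pi(\mu-\tilde\mu)(1/\pi-q)]$. Take $q=\Pi_\ell(1/\pi)$. By Cauchy–Schwarz and the minimality of $\tilde\mu$,

$$|\psi-\mathbb E\tilde\mu|\le\|\mu-\Pi_\ell\mu\|_2\,\|1/\pi-\Pi_\ell(1/\pi)\|_2.$$

With $t=1/(\ell+1)$, identity (3) gives $\|f-\Pi_\ell f\|_2^2\le\mathbb E(f(X)-f(X'))^2$, since $2(1-e^{-1})>1$. The right side is at most $\mathrm{NS}_t(\mu)$ for $f=\mu$. It is at most $\eta^{-4}\mathrm{NS}_t(\pi)$ for $f=1/\pi$. This proves Proposition 3.1.

Part (a) of Theorem 3.4 follows from Lemma A.1 and $1/(\ell+1)\le2/(k+1)$.

For (b), apply Theorem 3.2, (2) and Lemma A.1 with $t=2\ln(1/\delta)/(k+1)\in[0,1)$. The width is at most

$$\eta^{-1}\big(t\sqrt n+2e^{-t(k+1)/2}\big)=(2\delta/\eta)\ln(e/\delta).\qquad∎$$

### A.5 Proof of Theorem 3.4(c)

Identify $x\in\{0,1\}^n$ with a subset of $[n]$, ordered by inclusion.

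**Lemma A.2.** *Let $f:\{0,1\}^n\to\{\frac14,\frac12,\frac34\}$ be nondecreasing, and put $\mathcal C=\{f=\frac12\}$. Let $\xi\perp\mathcal V_k$ take values in $[-1,1]$, vanish outside $\mathcal C$, and take equal values at comparable points of $\mathcal C$. Define two models by*

$$\mathcal M_\xi:\ \pi_1=\mu_1=f+\xi/4,\qquad\qquad\mathcal M_\circ:\ \pi_1=f,\quad\mu_1=f+\xi^2/8.$$

*In both, rewards are Bernoulli and arm $0$ has the same constant mean. Then both models are monotone with overlap $1/4$, and they have the same tables of order $k$. Their effects $\psi_1$ differ by $\mathbb E\xi^2/8$.*

*Proof.* On $\mathcal C$, the displayed functions stay in $[\frac14,\frac34]$ and are constant along chains. Outside $\mathcal C$ they equal $f$. Hence they are nondecreasing.

Since $f\xi=\xi/2$, the product $\pi_1\mu_1$ equals $f^2+\xi/4+\xi^2/16$ in $\mathcal M_\xi$ and $f^2+\xi^2/16$ in $\mathcal M_\circ$. The propensities differ by $\xi/4$. Therefore

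$$\mathbb P_{\mathcal M_\xi}(a,y\mid x)=\mathbb P_{\mathcal M_\circ}(a,y\mid x)+\xi(x)\,d(a,y)\tag{5}$$

for a fixed array $d$. The last term has zero conditional mean given any $k$ features, so the tables agree. Finally, $\mathbb E\xi=0$ gives the difference of the effects. ∎

Choosing the mean of arm $0$ midway between the two effects gives the claim in Section 4.1.

**Lemma A.3.** *Let $n\ge n_0$ and $\sqrt n\le k\le n/2000$. There are a nondecreasing $f:\{0,1\}^n\to\{\frac14,\frac12,\frac34\}$, a partition $\mathcal C_1,\dots,\mathcal C_M$ of $\mathcal C=\{f=\frac12\}$, and functions $\xi_i$ with $|\xi_i|=\mathbf 1_{\mathcal C_i}$, such that:*

*(i) comparable points of $\mathcal C$ lie in the same $\mathcal C_i$ and have the same value of $\xi_i$;*

*(ii) $\xi_i\perp\mathcal V_k$ for each $i$;*

*(iii) $\mathbb P(\mathcal C_i)\le2^{-240k}$ for each $i$, and $\mathbb P(\mathcal C)\ge c\sqrt n/k$.*

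*Proof.* **Step 1: a code.** Put $u=100k$ and $r=10k$. Draw $v_0,\dots,v_u$ independently and uniformly from $\mathbb F_2^r$.

The probability that $v_0$ is a sum of at most $k$ of $v_1,\dots,v_u$ is at most $2^{-r}(eu/k)^k<0.27$. By Hoeffding's inequality, the probability that some $\gamma\ne0$ has $\langle\gamma,v_j\rangle=1$ for fewer than $u/4$ indices $j\ge1$ is at most $2^re^{-u/8}<0.01$. Fix vectors for which neither event occurs.

**Step 2: its action on the features.** Put $q=\lfloor n/(2u)\rfloor$ and $m=2uq$. Then $m\ge\max\{n/2,\,2000k\}$. We use only $m$ of the features, and now regard $x$ as a subset of these. Label them by $(j,s,z)\in[u]\times\mathbb F_2\times[q]$, and let $\gamma\in\mathbb F_2^r$ act by

$$\gamma(j,s,z)=(j,\ s+\langle\gamma,v_j\rangle,\ z),\qquad\text{with sign }\chi(\gamma)=(-1)^{\langle\gamma,v_0\rangle}.$$

Each $\gamma\ne0$ swaps at least $m/8$ disjoint pairs of features.

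Any $k$ features involve at most $k$ indices $j$, and $v_0$ is outside the span of the corresponding $v_j$. Hence some $\gamma$ fixes each of these features and has $\chi(\gamma)=-1$.

**Step 3: the cells.** Put

$$w=250k\le m/8,\qquad p_0=\binom{m/2}{w}\Big/\binom mw\le2^{-w},\qquad M=\left\lceil\frac1{8\cdot2^rp_0}\right\rceil.$$

Draw independent uniform $w$-subsets $B_1,\dots,B_M$ of the $m$ features. Define

$$J(x)=\#\{(\gamma,i):\gamma B_i\subseteq x\},\qquad f(x)=\tfrac14+\tfrac14\min\{J(x),2\}.$$

Then $f$ is nondecreasing and $\mathcal C=\{J=1\}$. For $x\in\mathcal C$ with unique pair $(\gamma,i)$, put $x$ in $\mathcal C_i$ and set $\xi_i(x)=\chi(\gamma)$. Comparable points of $\mathcal C$ have the same unique pair, which proves (i).

The construction gives $\xi_i(\gamma x)=\chi(\gamma)\xi_i(x)$. Let $\phi$ depend on at most $k$ features, and choose $\gamma$ for them as in Step 2. The uniform law is invariant under $\gamma$, so $\mathbb E[\xi_i\phi]=-\mathbb E[\xi_i\phi]$. This proves (ii).

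Also $\mathbb P(\mathcal C_i)\le2^r2^{-w}=2^{-240k}$.

**Step 4: their total mass.** Call $x$ *good* if

$$\frac m2\le|x|\le\frac m2+\frac m{8w}\qquad\text{and}\qquad|x\setminus\gamma x|\ge\frac m{32}\ \text{ for all }\gamma\ne0.$$

The first condition covers at least $m/(8w)$ values of $|x|$. All are within $\sqrt m$ of $m/2$, because $w\ge\sqrt m$. Each therefore has probability at least $c_1/\sqrt m$, for a universal $c_1>0$.

The size $|x\setminus\gamma x|$ counts the swapped pairs on which $x$ has unequal bits. It is binomial with at least $m/8$ trials and success probability $1/2$. So the second condition fails with probability at most $2^re^{-m/64}\le e^{-m/100}$. For $n\ge n_0$, we conclude that

$$\mathbb P(X\text{ is good})\ge\frac{c_1\sqrt m}{8w}-e^{-m/100}\ge\frac{c_1\sqrt m}{16w}.\tag{6}$$

Fix a good $x$, and put $p=\binom{|x|}{w}/\binom mw=\mathbb P(\gamma B_i\subseteq x)$. Then

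$$1\le\frac p{p_0}\le\exp\left(\frac{w(|x|-m/2)}{m/2-w}\right)\le e^{1/3}<2.$$

Since $M2^rp_0\in[\frac18,\frac14]$, we have $M2^rp\in[\frac18,\frac12]$.

For $\gamma\ne\gamma'$, goodness gives $|\gamma x\cap\gamma'x|\le\frac{31}{32}|x|$. Hence

$$\mathbb P(\gamma B_i\subseteq x,\ \gamma'B_i\subseteq x)\le p\,e^{-w/32}.$$

Because $2^re^{-w/32}\le1/2$, the probability that exactly one $\gamma$ has $\gamma B_i\subseteq x$ is at least $2^rp/2$. Independently, the other sets $B_{i'}$ contribute nothing to $J(x)$ with probability at least $1-M2^rp\ge1/2$. Summing these disjoint events over $i$ gives

$$\mathbb P(J(x)=1)\ge M2^rp/4\ge1/32.$$

By (6), some choice of $B_1,\dots,B_M$ has $\mathbb P(\mathcal C)\ge c\sqrt n/k$. ∎

**Proof of Theorem 3.4(c).** Put $k'=\max\{k,\lceil\sqrt n\rceil\}$. If $k'\le n/2000$, apply Lemma A.3 at order $k'$, and then Lemma A.2 with $\xi=\sum_i\xi_i$. The width is at least $\mathbb P(\mathcal C)/8\ge c\min\{1,\sqrt n/k\}$.

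Otherwise, for $n\ge n_0$, we have $n/2000<k\le n/3$. Let $f$ equal $\frac14$, $\frac12$ or $\frac34$ according as $|x|$ is below, equal to or above $\lfloor n/2\rfloor$. Then $\mathcal C$ is an antichain.

Consider the functions on $\mathcal C$ with values in $[-1,1]$ whose extension by zero is orthogonal to $\mathcal V_k$. They form a nonempty polytope. At a vertex $\xi$, at most $\dim\mathcal V_k\le2^{0.92n}$ coordinates lie in $(-1,1)$. Thus

$$\mathbb E\xi^2\ge\mathbb P(\mathcal C)-2^{-0.08n}\ge c/\sqrt n.$$

Lemma A.2 completes the proof, since $\sqrt n/k<2000/\sqrt n$. ∎

### A.6 Proof of Proposition 3.2

(a) Let $|U|\le k'$ and $S=U\cup\mathrm{pa}(U)$, so that $|S|\le k$. Every path from $Z_i$, $i\in U$, begins with $Z_i\to X_i$. If it continues to a child of $X_i$, it is blocked at $X_i$. If it continues to a parent of $X_i$, it is blocked at that parent. By d-separation, $Z_U$ is independent of $(A,Y)$ given $X_S$.

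The known law of $Z_U$ given $X_S$ therefore converts the table of $S$ into the law of $(A,Y,Z_U)$. The model with features $Z$ has independent features, the same overlap and the same causal effects. The upper bounds apply to it.

(b) A monomial of degree at most $k$ involves at most $k$ features. Any $f\perp\mathcal V$ thus has only Hermite components of degree greater than $k$. Conditioning on the proxy multiplies the norm of the component of degree $j$ by $(1-t)^{j/2}$. This proves (2).

Here $(X,X')$ is Gaussian with cross-covariance $(1-t)\Sigma$. The standardized values of a nonconstant affine function at $X$ and $X'$ can be written as $G_1+G_2$ and $G_1-G_2$, with independent $G_1\sim\mathcal N(0,1-t/2)$ and $G_2\sim\mathcal N(0,t/2)$. They fall on different sides of a threshold $\theta$ only if $|G_1-\theta|\le|G_2|$. The density of $G_1$ is at most $1$, so this has probability at most $2\mathbb E|G_2|\le\sqrt{2t}$. The rest follows as in Lemma A.1 and Corollary 3.1. ∎

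### A.7 Proofs of Theorems 4.1 and 4.2

**Upper bounds.** The coefficients in Algorithm 1 are unbiased. Each has variance at most $n^\ell/N$, because $\mathbb P(U\subseteq S_j)\ge n^{-|U|}$ for $|U|\le k$. There are at most $(nb)^\ell$ of them in each expansion. Therefore

$$\mathbb E\|p-\Pi_\ell\pi\|_2^2\le(n^2b)^\ell/N\le N^{-1/2},$$

and the same holds for $q$ and $g$.

Apply Theorem 3.2 with the design $\mathcal S_\ell$. We have $\mathbb E\varepsilon\le2N^{-1/4}$ and $\lambda\le1/(\ell+1)$. A monotone function has $\mathrm{NS}_t\le t\sqrt n$. Moreover, $\ell+1\ge\kappa/(4\log_2(nb))$, $\ln(\ell+1)\le\ln(nb)$ and $N^{-1/4}\le C/\kappa$. This proves Theorem 4.1(a). When $\mu_a$ is monotone, it also gives

$$\mathbb E|\hat\mu_a(\tilde X)-\mu_a(X)|\le\frac{C\sqrt n\,\ln^2(nb)}{\eta\,\kappa}.\tag{7}$$

The regret of one greedy round is at most $\sum_a|\hat\mu_a-\mu_a|$. If $\kappa\ge\log_2T$, then $\kappa\ge\kappa_T/2$, and (7) proves Theorem 4.2(a).

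Otherwise, the exploration records are complete and have overlap $1/K\ge\eta$. Since $\log_2T\le n$, their value of $\kappa$ is at least $\frac12\log_2T\ge\kappa_T/4$. Exploration costs at most $\lceil\sqrt T\rceil\le CT/\kappa_T$. Applying (7) to these records completes the proof.

**Lower bounds.** For Theorem 4.1, put $k'=\lceil\max\{\sqrt n,\kappa\}\rceil$. For Theorem 4.2, use $\kappa_T$ in place of $\kappa$. In both cases $k'\le n/2000$ for $n\ge n_0$.

Apply Lemma A.3 at order $k'$. For $\sigma\in\{\pm1\}^M$, put $\xi_\sigma=\sum_i\sigma_i\xi_i$. Let $\mathcal M_\sigma$ and $\mathcal M_\circ$ be the models of Lemma A.2, with $\mu_0\equiv1/2$. Since $\xi_\sigma^2=\mathbf 1_{\mathcal C}$, the model $\mathcal M_\circ$ does not depend on $\sigma$. Draw $\sigma$ uniformly. There are two cases.

- If $k\le\log_2N$, then $k\le k'$. The offline data have the same law under all these models.
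- If $k>\log_2N$, then $N\le2^{k'}$. We reveal all features of the offline records, which can only help the learner.

*Estimation.* In the second case, condition on the $N$ feature vectors. If no two lie in the same $\mathcal C_i$, they involve independent signs. By (5), the law of their actions and rewards, averaged over $\sigma$, is then exactly the law under $\mathcal M_\circ$. A collision has probability at most $N^2\,2^{-240k'}\le1/2$.

In either case, the mixture of the $\mathcal M_\sigma$ and the model $\mathcal M_\circ$ give data within total variation distance $1/2$. All $\mathcal M_\sigma$ have the same effect, which differs from that of $\mathcal M_\circ$ by $\mathbb P(\mathcal C)/8$. Le Cam's two-point inequality gives a risk of at least $\mathbb P(\mathcal C)/32$. Lemma A.3(iii) now proves Theorem 4.1(b).

*Regret.* Call a round *fresh* if its context lies in some $\mathcal C_i$ that contains no earlier online context and, in the second case, no offline feature vector. There are at most $2^{k'+1}$ such earlier vectors. So each round is fresh with probability at least

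$$\sum_i\mathbb P(\mathcal C_i)\big(1-2^{k'+1}\mathbb P(\mathcal C_i)\big)\ge\mathbb P(\mathcal C)/2.$$

Condition on the online contexts and, in the second case, on the offline feature vectors. In a fresh round with context $x\in\mathcal C_i$, the history is independent of $\sigma_i$. The two arms have means $\frac12$ and $\frac12+\frac14\sigma_i\xi_i(x)$, so the expected regret of the round is $1/8$.

The regret averaged over $\sigma$ is therefore at least $T\,\mathbb P(\mathcal C)/16$, and some $\mathcal M_\sigma$ has at least this regret. Lemma A.3(iii) proves Theorem 4.2(b). ∎
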